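\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Le}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{D}[Th]{Definition}
\newtheorem{Ob}[Th]{Remark}
\newtheorem{Ex}[Th]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}

\title[Pseudo-Riemannian rolling on $\R^{n,\nu}$]{Controllability of the rolling system of a pseudo-Riemannian manifold on $\R^{n,\nu}$, and its orbits in the Lorentzian case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $M$ be a connected pseudo-Riemannian manifold of signature $(n,\nu)$, $n+\nu\geq2$, oriented in space and in time, which rolls on $\R^{n,\nu}$ without slipping or twisting. We prove that the system is completely controllable if and only if the holonomy group of $M$ is $SO_0(n,\nu)$ and no vector field on $M$ satisfies $\nabla X=\operatorname{id}$. The second condition follows from the first if $M$ is compact, or if its geodesics of a single causal type are complete. This removes the hypothesis on translations and the restriction on the signature from a theorem of Bobadilla Osses and Godoy Molina, and weakens its completeness hypothesis. For Lorentzian manifolds of arbitrary holonomy whose geodesics of one causal type are complete, we also determine the reachable contact points: the only obstructions come from parallel vector fields on the universal cover. This last statement fails in signature $(2,2)$.
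\end{abstract}

\maketitle

\section{Introduction}

A manifold rolling on a flat space without slipping or twisting is a basic example of a nonholonomic control system. One prescribes a curve on the manifold, and the constraints determine how the contact point and the relative orientation evolve. The first question about such a system is which states can be reached. For a complete oriented Riemannian manifold rolling on $\R^n$, Chitour and Kokkonen \cite[Theorem 4.3]{ChKok} showed that all states can be reached exactly when the holonomy group is $SO(n)$. Their result is closely related to the description of Riemannian affine holonomy groups in \cite[Chapter IV, Section 7]{KoNo}.

The pseudo-Riemannian rolling system was formulated by Markina and Silva Leite \cite{MaSL}. Bobadilla Osses and Godoy Molina \cite[Theorem 4.1]{BG} considered a development complete Lorentzian manifold rolling on $\R^{n,1}$. They proved that holonomy $SO_0(n,1)$ is necessary for controllability, and that it is sufficient provided that rolling along some loop produces a nontrivial pure translation. Their argument leaves open whether this last hypothesis is needed, and whether sufficiency holds for higher index.

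Our first aim is to settle both points. In every signature, and with no completeness assumption, the system is controllable if and only if the holonomy is full and no vector field satisfies $\nabla X=\operatorname{id}$. Full holonomy alone is enough if $M$ is compact, or if it is \emph{partially complete}, meaning that its geodesics of one causal type are complete (Theorem \ref{th:control}).

Our second aim is to say what can be reached when the holonomy is not full. Let $M$ be a partially complete Lorentzian manifold with holonomy algebra $\fh$. We show that the contact points reached along the curves of a homotopy class fill exactly an affine subspace parallel to $\fh\R^{n,1}$. Moreover, every translation is produced by rolling along a loop if and only if the universal cover has no nonzero parallel vector field (Theorem \ref{th:orbits}). The delicate case is that of a parallel lightlike vector field. There we obtain a normal form for the holonomy algebra of the rolling system (Theorem \ref{th:normal}), which is no longer determined by $\fh$.

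The closest earlier work on the second question is by Alekseevsky, Cort\'es and Leistner \cite{ACL}. They study the metric $2\,du\,dv+u^2g$, whose holonomy algebra can be identified with the affine holonomy algebra of $g$. Assuming that $g$ is Lorentzian and that this auxiliary metric is indecomposable, they prove that the algebra is $\fh\ltimes\R^{n,1}$ unless $g$ has a parallel lightlike vector field \cite[Theorem 1.3]{ACL}. We use their point of view, in which the algebra is described by its ideal of translations and a cocycle, and our Lemmas \ref{lem:null} and \ref{lem:regular} overlap with their theorem. We replace their hypothesis by partial completeness of $M$ itself, and we treat the excluded case. For Ricci-flat metrics the affine and conformal holonomy algebras agree, so our normal form is also related to the study of Lorentzian conformal holonomy in \cite{Conf}. That paper contains complete plane waves with equal Levi-Civita holonomy and different conformal holonomy. No result of \cite{ACL} or \cite{Conf} is used in the proofs of our theorems.

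Section \ref{sec:system} fixes notation and recalls the holonomy group of the rolling system. In Section \ref{sec:action} we study its invariant affine subspaces, which is where completeness enters. Section \ref{sec:control} contains the controllability criterion, and Section \ref{sec:orbits} the results on Lorentzian orbits. The examples in Section \ref{sec:ex} show the role of the hypotheses.

\section{The pseudo-Riemannian rolling system}\label{sec:system}

\subsection{Notation}

Throughout, $(M,g)$ is a smooth connected pseudo-Riemannian manifold without boundary, of index $\nu$ and dimension $m=n+\nu\geq2$. We write $V=\R^{n,\nu}$, with scalar product $\langle\cdot,\cdot\rangle$. The Levi-Civita connection is $\nabla$, its curvature is $R(Y,Z)=[\nabla_Y,\nabla_Z]-\nabla_{[Y,Z]}$, and $P_a^b(\gamma)$ is parallel transport from $\gamma(a)$ to $\gamma(b)$. A vector field $X$ is \emph{concurrent} if $\nabla_ZX=Z$ for all $Z$. The \emph{causal type} of a nonzero vector is spacelike, timelike or lightlike.

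\begin{D}
The manifold $M$ is \emph{partially complete} if, for at least one causal type that occurs in $TM$, all maximal geodesics of that type are defined on $\R$. We then fix such a type and denote by $\cC\subset TM$ the set of vectors that are zero or of that type.
\end{D}

Development completeness implies geodesic completeness \cite[Proposition 2.7]{BG}, and hence partial completeness. We will use the following consequence of the curvature identities several times.

\begin{Le}\label{lem:bianchi}
Let $N\subset T_xM$ be a subspace, and let $Y\in T_xM$ satisfy $R(Z,Z')Y\in N$ for all $Z,Z'$. Then, for all $U,U'\in N^\perp$ and all $Z$,
\[
R(Y,U)=0\quad\text{and}\quad g(R(Y,Z)U,U')=0.
\]
\end{Le}

\begin{proof}
Pair symmetry gives $g(R(Y,U)Z,Z')=g(R(Z,Z')Y,U)=0$. The first Bianchi identity then gives $R(U,U')Y=0$, and pair symmetry gives the second equality.
\end{proof}

\subsection{State space and rolling holonomy}

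Fix an open subgroup $G\subset O(n,\nu)$ and a reduction of the orthonormal frame bundle of $M$ to $G$. The choice $G=SO_0(n,\nu)$ corresponds to a manifold oriented in space and in time, and is the one relevant to \cite{BG}. The choice $G=O(n,\nu)$ requires no orientation.

The state space $Q$ consists of the triples $q=(x,\hat x;A)$, where $x\in M$, $\hat x\in V$, and $A\colon T_xM\to V$ is a linear isometry whose inverse is a frame of the reduction. We call $\hat x$ the \emph{contact point}. Rolling along an absolutely continuous curve $\gamma$ from $q_0=(x_0,\hat x_0;A_0)$ gives the curve $(\gamma(t),\hat x(t);A(t))$ with
\begin{equation}\label{eq:roll}
A(t)=A_0P_t^0(\gamma),\qquad \hat x(t)=\hat x_0+\int_0^tA(s)\dot\gamma(s)\,ds.
\end{equation}
No completeness of $M$ is needed here. We fix $q_0$ and let $\cO$ be its orbit, the set of states reached in this way. The system is \emph{completely controllable} if $\cO=Q$.

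An affine map $z\mapsto Cz+w$ in $G\ltimes V$ acts on $Q$ by $(x,\hat x;A)\mapsto(x,C\hat x+w;CA)$. This makes $Q\to M$ a principal bundle, and the curves \eqref{eq:roll} are the horizontal curves of a principal connection. It is the affine connection associated with $\nabla$; see \cite[Chapter III]{KoNo} and \cite{ChKok,BG}. We recall the standard facts on its holonomy from \cite[Chapter II]{KoNo}.

The holonomy group $\cH\subset G\ltimes V$ at $q_0$, which we call the \emph{rolling holonomy}, acts simply transitively on each fiber of $\cO\to M$. Thus the system is completely controllable if and only if $\cH=G\ltimes V$. The contractible loops give the identity component $\cH^0$, and $\cH/\cH^0$ is countable. The group $H$ of linear parts of $\cH$ is the holonomy group of $M$, transferred to $V$ by $A_0$.

Let $\fg$ and $\fh$ be the Lie algebras of $\cH$ and $H$. Elements of $\fg$ are affine vector fields $z\mapsto Bz+w$, written $(B,w)$, with bracket
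\[
[(B,w),(B',w')]=([B,B'],Bw'-B'w).
\]
Since $\nabla$ has no torsion, the Ambrose--Singer theorem says that $\fg$ is spanned by the fields
\begin{equation}\label{eq:AS}
\rho_q(e,e')\colon z\mapsto B_q(e,e')(z-\hat x),\qquad B_q(e,e')=A\,R(A^{-1}e,A^{-1}e')\,A^{-1},
\end{equation}
where $q=(x,\hat x;A)\in\cO$ and $e,e'\in V$. In particular
\begin{equation}\label{eq:upper}
\fg\subset\fh\ltimes\fh V,\qquad \fh V:=\operatorname{span}\{Bz: B\in\fh,\ z\in V\}=(V^{\fh})^\perp.
\end{equation}
Here $V^{\fh}$ is the space of vectors annihilated by $\fh$. It corresponds to the parallel vector fields on the universal cover of $M$. The space of infinitesimal translations
\[
W=\{w\in V:(0,w)\in\fg\}
\]
is $\fh$-invariant, and $\fg/W\cong\fh$.

\begin{Ob}\label{ob:dense}
By \eqref{eq:roll}, the contact point can be moved with any initial velocity. Hence the states whose contact point lies outside a given affine hyperplane are dense in $\cO$.
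\end{Ob}

\section{Action of the rolling holonomy on $\R^{n,\nu}$}\label{sec:action}

We begin with four lemmas that need no completeness.

\begin{Le}\label{lem:field}
If $\cH$ preserves an affine subspace $z_0+N$, then there is a parallel subbundle $\cN\subset TM$ with $A\cN_x=N$ for all $(x,\hat x;A)\in\cO$, and there is a vector field $X$ such that
\begin{equation}\label{eq:X}
\nabla_ZX-Z\in\cN\quad\text{for all }Z\in TM.
\end{equation}
Moreover, $\cH$ has a fixed point if and only if $M$ has a concurrent vector field.
\end{Le}

\begin{proof}
By invariance, the subspace $\cN_x=A^{-1}N$ and the class of $A^{-1}(\hat x-z_0)$ modulo $\cN_x$ do not depend on the state $(x,\hat x;A)\in\cO$ over $x$. Local sections of $\cO\to M$ show that they are smooth. Let $X$ be a vector field representing this class. Differentiating along \eqref{eq:roll} shows that $\cN$ is parallel and that \eqref{eq:X} holds. If $N=0$, then $X$ is concurrent.

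Conversely, if $X$ is concurrent, the equivariant map $q\mapsto\hat x-AX_x$ is constant along rolling curves. Its value on $\cO$ is therefore fixed by $\cH$.
\end{proof}

\begin{Le}\label{lem:split}
If $V=V_1\oplus V_2$ is an orthogonal $\fh$-invariant decomposition, then $\fg=\fg_1\oplus\fg_2$, where $\fg_j\subset\so(V_j)\ltimes V_j$ is spanned by the $\rho_q(e,e')$ with $e,e'\in V_j$.
\end{Le}

\begin{proof}
By Lemma \ref{lem:bianchi}, $B_q(e,e')=0$ for $e\in V_1$ and $e'\in V_2$, and $B_q(e,e')$ vanishes on $V_j^\perp$ for $e,e'\in V_j$. Now apply \eqref{eq:AS}.
\end{proof}

The next lemma is a standard form of Whitehead's lemma. It takes the place of averaging over a compact group.

\begin{Le}\label{lem:cocycle}
Let $\mathfrak a$ be a reductive real Lie algebra, and let $F$ be a finite-dimensional direct sum of nontrivial irreducible $\mathfrak a$-modules. If a linear map $c\colon\mathfrak a\to F$ is a cocycle, that is, $c([B,B'])=Bc(B')-B'c(B)$, then there is $z_0\in F$ with $c(B)=-Bz_0$ for all $B$.
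\end{Le}

\begin{proof}
We may assume that $F$ is irreducible. For central $C$ we have $Cc(B)=Bc(C)$. If some central $C$ acts nontrivially, it is invertible by Schur's lemma, and we take $z_0=-C^{-1}c(C)$. Otherwise $c$ maps the center to invariant vectors, and so to zero. We then apply Whitehead's first lemma \cite[Chapter III]{Jac} to the semisimple algebra $[\mathfrak a,\mathfrak a]$.
\end{proof}

\begin{Le}\label{lem:null}
Let $\nu=1$, and let $\ell\subset V$ be an $\fh$-invariant lightlike line on which $\fh$ acts nontrivially. Then $W\not\subset\ell^\perp$.
\end{Le}

\begin{proof}
Write $\ell=\R\xi$ and $B\xi=a(B)\xi$. The algebra $\fg$ acts on the affine line $V/\ell^\perp$, with linear part $-a\neq0$. Suppose that its image in $\mathfrak{aff}(\R)$ is one-dimensional. Then the image has a fixed point, so $\fg$ is tangent to a hyperplane $z_0+\ell^\perp$. By \eqref{eq:AS},
\[
a(B_q(e,e'))\,\langle z_0-\hat x,\xi\rangle=0
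\]
for all $q\in\cO$ and $e,e'\in V$. Remark \ref{ob:dense} gives $a=0$, a contradiction.

Thus $\fg$ maps onto $\mathfrak{aff}(\R)$. Take $\beta=(B,w)\in\fg$ with $a(B)=1$. Then $\operatorname{ad}\beta$ has the eigenvalue $-1$ on this quotient, and hence on $\fg$.

The stabilizer of $\ell$ in $\so(V)$ is $(\R\oplus\so(n-1))\ltimes\R^{n-1}$. Let $K\in\so(n-1)$ be the map induced by $B$ on $\ell^\perp/\ell$. Then $\operatorname{ad}B$ acts as $1+K$ on the ideal $\R^{n-1}$ and as $\operatorname{ad}K$ on the quotient. So the eigenvalues of $\operatorname{ad}\beta$ on $\fg/W\cong\fh$ have real part $0$ or $1$, and $-1$ must be an eigenvalue of $B|_W$. Since the eigenvalues of $B$ on $\ell^\perp$ are $1$ and those of $K$, we conclude that $W\not\subset\ell^\perp$.
\end{proof}

It is classical that a geodesically complete manifold with a concurrent vector field is flat; see \cite[Chapter IV, Section 7]{KoNo} and \cite{Ker}. We need a version for invariant affine subspaces of any dimension, including degenerate ones, under partial completeness. The Jacobi field argument in the last case of the proof is of the kind used to show completeness of Killing fields, see for example \cite{GH}.

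\begin{Th}\label{th:rigid}
Let $M$ be partially complete, of any signature. If $\cH^0$ preserves an affine subspace $z_0+N$, then $\langle Be,e'\rangle=0$ for all $B\in\fh$ and $e,e'\in N^\perp$. In particular, if $\cH^0$ has a fixed point, then $M$ is flat.
\end{Th}

\begin{proof}
Passing to the universal cover, we may assume that $\cH=\cH^0$. Take $\cN$ and $X$ as in Lemma \ref{lem:field}, and put $\cF=\cN^\perp$. Consider the two-form with values in $\Lambda^2\cF^*$ given by
\[
\Omega(Y,Z)=g(R(Y,Z)\,\cdot\,,\cdot\,)|_{\cF\times\cF}.
\]
By \eqref{eq:AS}, it suffices to prove that $\Omega=0$.

\smallskip
\emph{Step 1: a transport equation.} Equation \eqref{eq:X} and the vanishing of the torsion give $R(Y,Z)X\in\cN$. By Lemma \ref{lem:bianchi}, $\Omega(Y,\cdot)=0$ both for $Y=X$ and for $Y\in\cN$. Differentiating $\Omega(X,\cdot)=0$ we obtain $(\nabla_Y\Omega)(X,Z)=-\Omega(Y,Z)$. Since $\cF$ is parallel, $\Omega$ satisfies the second Bianchi identity, so
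\[
(\nabla_X\Omega)(Y,Z)=-(\nabla_Y\Omega)(Z,X)-(\nabla_Z\Omega)(X,Y)=-2\Omega(Y,Z).
\]
We may add any section of $\cN$ to $X$ without affecting \eqref{eq:X}. Therefore
\begin{equation}\label{eq:transport}
\nabla_Y\Omega=-2\Omega_x\quad\text{for all }Y\in X_x+\cN_x.
\end{equation}

\emph{Step 2: vanishing at good points.} Call $x$ \emph{good} if there is a geodesic $\gamma\colon[0,1]\to M$ with $\gamma(0)=x$ and $-\dot\gamma(0)\in X_x+\cN_x$. Along such a geodesic, the class of $X+(1-t)\dot\gamma$ in $TM/\cN$ is parallel and initially zero, so it vanishes. By \eqref{eq:transport}, $(1-t)\nabla_{\dot\gamma}\Omega=2\Omega$. Thus $(1-t)^2\Omega$ is parallel along $\gamma$. It vanishes at $t=1$, and hence $\Omega_x=0$.

\smallskip
\emph{Step 3: good points are dense.} A point $x$ is good whenever $X_x+\cN_x$ meets $\cC$. We may assume $\cF\neq0$, and we distinguish three cases.

\smallskip
\noindent\textbf{$\cF$ is degenerate.} If $k\in\cN\cap\cF$ is parallel along a curve $\gamma$, then $\frac{d}{dt}g(X,k)=g(\dot\gamma,k)$. So, at a dense set of points, there is $k\in\cN\cap\cF$ with $g(X,k)\neq0$. At such a point
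\[
g(X+tk,X+tk)=g(X,X)+2t\,g(X,k)
\]
takes every real value, and the point is good.

\smallskip
In the other two cases $TM=\cN\oplus\cF$, and we take $X$ to be a section of $\cF$.

\smallskip
\noindent\textbf{$\cF$ is definite.} Suppose that $X_x\notin\cC$. Then the complete causal type differs from the type of $\cF$. Since the complete type occurs in $T_xM$, there is $Y\in\cN_x$ such that $g(Y,Y)$ and $g(X_x,X_x)$ have opposite signs. The vectors $X_x+tY$ run through all three types, so $x$ is good.

\smallskip
\noindent\textbf{$\cF$ is nondegenerate and indefinite.} Let $\Lambda$ be a leaf of $\cF$. Geodesics initially tangent to $\Lambda$ remain in it, $X$ is concurrent on $\Lambda$, and each $T_x\Lambda$ is spanned by vectors of $\cC$. We work in $\Lambda$, and show that
\[
\mathcal U=\{x\in\Lambda:\exp_x(-X_x)\text{ is defined}\}
\]
is all of $\Lambda$.

Along the geodesic with initial velocity $Y\in\cC\cap T_x\Lambda$ we have
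\[
g(X,X)=g(X_x,X_x)+2t\,g(X_x,Y)+t^2g(Y,Y).
\]
If the complete type is spacelike or timelike and $Y\neq0$, then $X\in\cC$ for large $t$. If it is lightlike, then either $X_x=0$, or we can choose $Y$ with $g(X_x,Y)\neq0$, and then $g(X,X)=0$ for some $t$. In all cases $X$ takes a value in $\cC$, so $\mathcal U\neq\varnothing$.

Now let $x\in\mathcal U$ and $Y\in\cC\cap T_x\Lambda$. Put $c(s)=\exp_x(-sX_x)$, and let $Y(s)$ be the parallel transport of $Y$ along $c$. As in Step 2, $X_{c(s)}=-(1-s)\dot c(s)$. The map
\[
\sigma(s,t)=\exp_{c(s)}\bigl(t(1-s)Y(s)\bigr)
\]
is defined and smooth on $[0,1]\times\R$. Fix $s<1$. Along the geodesic $t\mapsto\sigma(s,t)$, the field $\partial_s\sigma$ is a Jacobi field. So is $-X/(1-s)$, because its second covariant derivative vanishes and $R(X,\partial_t\sigma)=0$ by Lemma \ref{lem:bianchi}. At $t=0$ both fields have value $\dot c(s)$ and derivative $-Y(s)$. Hence $\partial_s\sigma=-X/(1-s)$, and
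\[
\nabla_{\partial_s}\partial_s\sigma=-\frac{X}{(1-s)^2}-\frac{\partial_s\sigma}{1-s}=0.
\]
Thus $s\mapsto\sigma(s,t)$ is a geodesic on $[0,1]$ with initial velocity $-X$. This means that $\exp_x(tY)\in\mathcal U$ for all $t$.

Finally, any two points of $\Lambda$ are joined by a broken geodesic with velocities in $\cC$. Indeed, choose a basis of $T_x\Lambda$ in $\cC$, and follow in turn the geodesics tangent to the parallel transports of its vectors, for times $t_1,t_2,\dots$. The endpoint map is a local diffeomorphism at the origin. So the classes of points that can be joined in this way are open, and $\Lambda$ is connected. Therefore $\mathcal U=\Lambda$.

\smallskip
Steps 2 and 3 give $\Omega=0$ by continuity.
\end{proof}

\begin{Cor}\label{cor:irred}
Let $M$ be partially complete, and let $F\subset V$ be a nondegenerate invariant subspace on which $\fh$ acts irreducibly and nontrivially. Then $F\subset W$. In particular, $\cH=H\ltimes V$ if $\fh$ acts irreducibly on $V$.
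\end{Cor}

\begin{proof}
If $F\not\subset W$, then $W\cap F=0$. The summand of $\fg$ attached to $F$ by Lemma \ref{lem:split} is then the graph of a cocycle $\fh|_F\to F$. The algebra $\fh|_F$ is reductive, because it has a faithful irreducible representation. By Lemma \ref{lem:cocycle}, the fields in this summand have a common zero $z_0\in F$. Hence $\cH^0$ preserves $z_0+F^\perp$, and Theorem \ref{th:rigid} gives $\fh|_F=0$, a contradiction.
\end{proof}

\section{Controllability of the pseudo-Riemannian rolling problem}\label{sec:control}

Recall that one takes $G=SO_0(n,\nu)$ for a manifold oriented in space and in time.

\begin{Th}\label{th:control}
Let $M$ be a connected pseudo-Riemannian manifold of signature $(n,\nu)$, $n+\nu\geq2$, rolling on $\R^{n,\nu}$.
\begin{enumerate}
\item[(i)] The system is completely controllable if and only if $H=G$ and $M$ has no concurrent vector field.
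\item[(ii)] If $M$ is compact or partially complete, the system is completely controllable if and only if $H=G$.
\end{enumerate}
\end{Th}

\begin{proof}
(i) If $\cH=G\ltimes V$, then $H=G$ and $\cH$ has no fixed point. By Lemma \ref{lem:field}, there is no concurrent vector field.

Conversely, assume that $H=G$ and that there is no concurrent vector field. Since $H$ has countably many components, $\fh=\so(V)$. It suffices to prove that $W=V$, for then $\cH$ contains all translations and equals $G\ltimes V$.

In signature $(1,1)$, every proper invariant subspace lies in one of the two lightlike lines $\ell=\ell^\perp$. So $W=V$ by Lemma \ref{lem:null}.

In all other signatures $\so(V)$ acts irreducibly, so $W=V$ or $W=0$. Suppose that $W=0$. By Lemma \ref{lem:cocycle}, there is $z_0\in V$ such that
\[
\fg=\{z\mapsto B(z-z_0):B\in\so(V)\}.
\]
The point $z_0$ is the only common zero of these fields. The group $\cH$ normalizes $\fg$, so it fixes $z_0$. Lemma \ref{lem:field} now gives a concurrent vector field, a contradiction.

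(ii) Assume that $H=G$. By (i), we only have to exclude a concurrent vector field $X$. If $M$ is compact, then $\operatorname{div}X=m$ contradicts the divergence theorem for the volume density of $g$. If $M$ is partially complete, Lemma \ref{lem:field} and Theorem \ref{th:rigid} show that $M$ is flat, which contradicts $\fh=\so(V)\neq0$.
\end{proof}

\begin{Ob}
The question is raised in \cite[Section 3]{BG} whether a Lie subgroup of $SO_0(n,1)\ltimes\R^{n,1}$ that projects isomorphically onto $SO_0(n,1)$ must have a fixed point. It must: the group is connected and its Lie algebra is the graph of a cocycle, so Lemma \ref{lem:cocycle} applies.
\end{Ob}

\section{Orbits of the Lorentzian rolling problem}\label{sec:orbits}

In this section $M$ is Lorentzian and partially complete, and its holonomy is arbitrary.

Let $V'\subset V$ be minimal among the nondegenerate $\fh$-invariant subspaces that contain a timelike vector, and let $V''=V'^\perp$. Then $V'$ is \emph{indecomposable}: all its nonzero proper invariant subspaces are degenerate. Lemma \ref{lem:split} gives $\fg=\fg'\oplus\fg''$ and $\fh=\fh'\oplus\fh''$. The space $V''$ is positive definite, and so it is an orthogonal sum of irreducible subspaces. By Corollary \ref{cor:irred} and \eqref{eq:upper},
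\begin{equation}\label{eq:definite}
\fg''=\fh''\ltimes\fh V''.
\end{equation}
We call $M$ \emph{exceptional} if $V'$ contains a lightlike vector annihilated by $\fh$. The next lemma should be compared with \cite[Theorem 1.3]{ACL}.

\begin{Le}\label{lem:regular}
If $M$ is not exceptional, then $\fg=\fh\ltimes\fh V$.
\end{Le}

\begin{proof}
If $\dim V'=1$, then $\fg'=0$ and \eqref{eq:definite} gives the claim. Otherwise it suffices to show that $V'\subset W$. For irreducible $V'$ this is Corollary \ref{cor:irred}.

If $V'$ is reducible, it contains an invariant lightlike line, namely the radical of any nonzero proper invariant subspace. Suppose that $W'=W\cap V'$ is not $V'$. Then $W'\subset\ell^\perp$ for an invariant lightlike line $\ell\subset V'$: take any such line if $W'=0$, and the radical of $W'$ otherwise. Since $W=W'\oplus(W\cap V'')$, we get $W\subset\ell^\perp$. As $M$ is not exceptional, this contradicts Lemma \ref{lem:null}.
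\end{proof}

Suppose now that $M$ is exceptional, and let $\xi\in V'$ be a lightlike vector annihilated by $\fh$. By indecomposability, $V^{\fh}\cap V'$ is totally isotropic, so it equals $\R\xi$. Hence $\fh V'=\xi^\perp\cap V'$. Also $\dim V'\geq3$, since the annihilator of a lightlike vector in $\so(1,1)$ is zero.

Choose a lightlike $\eta\in V'$ with $\langle\xi,\eta\rangle=1$, and write $V'=\R\xi\oplus E\oplus\R\eta$ with $E\perp\xi,\eta$. We identify the Euclidean space $E$ with $(\xi^\perp\cap V')/\R\xi$, which does not depend on $\eta$. By \eqref{eq:upper}, each element of $\fg'$ has the form
\begin{equation}\label{eq:coords}
(K,b,w,s)\colon\ v\xi+y+u\eta\ \longmapsto\ (s-\langle b,y\rangle)\xi+Ky+ub+w,
\end{equation}
with $K\in\so(E)$, $b,w\in E$ and $s\in\R$. The components $K$ form a subalgebra $\fk\subset\so(E)$. Take an orthogonal decomposition
\[
E=E_0\oplus E_1\oplus\dots\oplus E_r,
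\]
where $\fk$ acts trivially on $E_0$, and irreducibly and nontrivially on the other summands. Subscripts on vectors of $E$ denote components in this decomposition.

Let $L\in\operatorname{End}(E_0)$ and let $T\subset E_0$ be a subspace. As in linear control theory, the pair $(L,T)$ satisfies the \emph{Kalman condition} if $\sum_{j\geq0}L^jT=E_0$. We put
\[
S(L,T)=\{(b,Lb+\tau):b\in E_0,\ \tau\in T\}\subset E_0\oplus E_0.
\]

\begin{Th}\label{th:normal}
Let $M$ be a partially complete exceptional Lorentzian manifold. After a suitable choice of $\eta$ and a shift of the origin of $V$ by a vector of $E$,
\[
\fg'=\{(K,b,w,s):\ s\in\R,\ \ (K,b_0,w_0)\in\Sigma,\ \ (b_i,w_i)\in S_i\text{ for }1\leq i\leq r\},
\]
where the subspaces $S_i$ and $\Sigma$ have the following properties.
\begin{enumerate}
\item[(i)] Each $S_i$ is either $E_i\oplus E_i$ or the graph $\{w_i=(\lambda_i+\mu_iJ_i)b_i\}$, where $\lambda_i,\mu_i\in\R$, $\mu_i\neq0$, and $J_i$ is an orthogonal complex structure on $E_i$ commuting with $\fk$.
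\item[(ii)] The subspace $\Sigma\subset\fk\oplus E_0\oplus E_0$ contains $[\fk,\fk]$ and projects onto $\fk$. Its projection to $E_0\oplus E_0$ is $S(L,T)$, for a pair $(L,T)$ that satisfies the Kalman condition.
\end{enumerate}
\end{Th}

\begin{proof}
\emph{Step 1: the modules $E_1,\dots,E_r$ are pairwise inequivalent.} This is known, see \cite{Lei}, and we recall the reason. The algebra $\fk$ is spanned by the $K$-components of the $B_q(e,e')$ with $e'\in V'$ and $e\in\R\xi+E_i$ for some $i\geq0$. For $j\neq i$, the vector $e$ lies in the invariant subspace $(\R\xi+E_j)^\perp$. By Lemma \ref{lem:bianchi}, such a component vanishes on $E_j$. Hence, for each $i\geq1$, some element of $\fk$ is nonzero on $E_i$ and zero on all the other summands.

\smallskip
\emph{Step 2: splitting.} Forgetting $s$ maps $\fg'$ onto a Lie algebra $\bar\fg$ with bracket
\[
[(K,b,w),(K',b',w')]=([K,K'],\,Kb'-K'b,\,Kw'-K'w).
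\]
The elements of $\bar\fg$ with $K=0$ form a $\fk$-submodule of $E\oplus E$. By Step 1, it is the direct sum of a subspace of $E_0\oplus E_0$ and of submodules $S_i\subset E_i\oplus E_i$, $i\geq1$. For each $i\geq1$, the rule $K\mapsto(b_i,w_i)+S_i$, where $(K,b,w)\in\bar\fg$, defines a cocycle of $\fk$ with values in $(E_i\oplus E_i)/S_i$. The algebra $\fk$ is reductive. By Lemma \ref{lem:cocycle}, there are $b^*,w^*\in E$ such that
\[
(b_i+Kb_i^*,\,w_i+Kw_i^*)\in S_i\quad\text{for all }(K,b,w)\in\bar\fg\text{ and }i\geq1.
\]
Replace $\eta$ by $\eta+b^*-\frac12|b^*|^2\xi$ and move the origin to $w^*$. This changes $(K,b,w)$ into $(K,b+Kb^*,w+Kw^*)$. After this change,
\[
\bar\fg=\Sigma\oplus S_1\oplus\dots\oplus S_r,
\]
where $\Sigma\subset\fk\oplus E_0\oplus E_0$ is a subalgebra that projects onto $\fk$. It contains $[\Sigma,\Sigma]=[\fk,\fk]$.

\smallskip
\emph{Step 3: proof of (i).} If $b_i=0$ on all of $S_i$, then \eqref{eq:coords} shows that the nondegenerate subspace $E_i\subset V'$ is $\fh$-invariant, which is impossible. So $S_i$ projects onto the first factor. By irreducibility, it is either $E_i\oplus E_i$ or the graph of an endomorphism commuting with $\fk$. The symmetric part of this endomorphism and the square of its skew part are symmetric and commute with $\fk$, so they are scalars. Thus the endomorphism is either a real scalar $\lambda_i$ or of the form stated in (i).

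Suppose that it is a real scalar $\lambda_i$. Then the $E_i$-component of \eqref{eq:coords} is $Ky_i+(u+\lambda_i)b_i$, and the $\eta$-component is zero. Hence $\cH^0$ preserves the affine subspace $\{u=-\lambda_i,\ y_i=0\}$ of $V$. Its direction $N$ satisfies $N^\perp=\R\xi\oplus E_i$. By Theorem \ref{th:rigid}, $\fk$ acts trivially on $E_i$, a contradiction.

\smallskip
\emph{Step 4: proof of (ii).} Let $S_0$ be the projection of $\Sigma$ to $E_0\oplus E_0$. A vector of $E_0$ that is orthogonal to all the components $b_0$ is annihilated by $\fh$, so it is zero. Thus $S_0$ projects onto the first factor, and $S_0=S(L,T)$ for some pair $(L,T)$.

The generator $\rho_q(e,e')$ of $\fg'$ vanishes at $\hat x$. By \eqref{eq:coords}, its components satisfy
\begin{equation}\label{eq:pencil}
w_0=-u\,b_0,\qquad u=\langle\hat x,\xi\rangle.
\end{equation}
We now use the eigenvector test of Hautus \cite{Hau}. If the Kalman condition fails, the annihilator of $\sum_jL^jT$ is a nonzero subspace of $E_0^*$ that is invariant under the transpose of $L$. So there are a nonzero linear form $\theta\colon E_0\to\mathbb C$ and $\zeta\in\mathbb C$ with $\theta|_T=0$ and $\theta\circ L=\zeta\theta$. Then $\theta(w_0)=\zeta\theta(b_0)$ on $S_0$, and \eqref{eq:pencil} gives $(u+\zeta)\theta(b_0)=0$ for every generator. By Remark \ref{ob:dense} and continuity in $q$, we get $\theta(b_0)=0$ for every generator. These vectors $b_0$ span $E_0$, a contradiction.

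\smallskip
\emph{Step 5: the component $s$ is arbitrary.} We must show that $\xi\in W$. We have
\[
[(0,b,w,s),(0,b',w',s')]=(0,0,0,\langle b',w\rangle-\langle b,w'\rangle).
\]
If $r\geq1$, the skew form on the right is nonzero on $S_1$. This is clear if $S_1=E_1\oplus E_1$. In the graph case, the choice $b'=J_1b$ gives the value $2\mu_1|b|^2$.

If $r=0$, then $\fk=0$, $\bar\fg=S(L,T)$ and $E_0\neq0$. The Kalman condition gives a nonzero $\tau\in T$. The pairs $(0,\tau)$ and $(\tau,L\tau)$ give the value $|\tau|^2$.
\end{proof}

The algebra in Theorem \ref{th:normal} may contain very few translations, see Example \ref{ex:kahler}. Nevertheless, it always moves the contact point as freely as \eqref{eq:upper} allows.

\begin{Th}\label{th:orbits}
Let $M$ be a connected, partially complete Lorentzian manifold rolling on $V=\R^{n,1}$.
\begin{enumerate}
\item[(i)] For every $z\in V$ we have $\cH^0z=z+\fh V$. Thus, if rolling from $q_0$ along $\gamma$ ends at the contact point $\hat x_1$, then the contact points reached along the curves homotopic to $\gamma$ with fixed endpoints are exactly the points of $\hat x_1+(V^{\fh})^\perp$.
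\item[(ii)] The following conditions are equivalent:
\begin{enumerate}
\item[(a)] the universal cover of $M$ has no nonzero parallel vector field;
\item[(b)] $\cH=H\ltimes V$;
\item[(c)] every pair $(x,\hat x)\in M\times V$ can be reached from $q_0$.
\end{enumerate}
When they hold, $\cO$ consists of all the states $(x,\hat x;A_0P_1^0(\gamma))$, where $\gamma$ joins $x_0$ to $x$ and $\hat x\in V$ is arbitrary.
\end{enumerate}
\end{Th}

\begin{proof}
(i) Let $\fg(z)\subset\fh V$ be the space of values at $z$ of the fields in $\fg$. It suffices to prove that $\fg(z)=\fh V$ for all $z$. Indeed, the connected space $z+\fh V$ is then partitioned into open orbits of $\cH^0$.

If $M$ is not exceptional, this follows from Lemma \ref{lem:regular}. Otherwise, by \eqref{eq:definite}, we must show that $\fg'(z)=\R\xi\oplus E$ for every $z=v\xi+y+u\eta$. We use Theorem \ref{th:normal}. First, $\xi\in\fg'(z)$. Next, for $i\geq1$, the space $\fg'(z)$ contains
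\[
\{ub_i+w_i:(b_i,w_i)\in S_i\}=E_i.
\]
In the graph case this equality holds because $u+\lambda_i+\mu_iJ_i$ is invertible for every real $u$. Finally, the projection of $\fg'(z)$ to $E_0$ is $(L+u)E_0+T$. This subspace contains $T$ and is $L$-invariant, so it is $E_0$ by the Kalman condition.

The second assertion follows because the curves homotopic to $\gamma$ reach exactly the $\cH^0$-orbit of the state reached along $\gamma$.

(ii) Under (a), $M$ is not exceptional and $\fh V=V$. Lemma \ref{lem:regular} gives $W=V$, and hence (b). Condition (b) gives the stated description of $\cO$, and in particular (c). Under (c), the space $V=\cH\hat x_0$ is a countable union of translates of $\fh V$. So $\fh V=V$, which is (a).
\end{proof}

\section{Examples}\label{sec:ex}

We first show that full holonomy does not imply controllability in the absence of any global hypothesis.

\begin{Ex}
Let $n\geq2$ and $M=(0,\infty)\times\R^n$, with $g=-dt^2+t^2|dy|^2$. This is the timelike cone over a flat space, and its holonomy group is $SO_0(n,1)$ by \cite[Proposition 2.3]{ACL}. The field $t\partial_t$ is concurrent, so $\cH$ has a fixed point and the system is not controllable. Thus the global hypotheses cannot be omitted from Theorem \ref{th:control}(ii) or from Theorem \ref{th:orbits}.
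\end{Ex}

The next two examples show that the Kalman pairs and the complex structures of Theorem \ref{th:normal} both occur for geodesically complete metrics. We do not determine which couplings between the center of $\fk$ and $E_0\oplus E_0$ can occur in $\Sigma$. In both examples $x_0$ lies in $\{u=0\}$, and we take $V=T_{x_0}M$, $q_0=(x_0,0;\operatorname{id})$, $\xi=\partial_v$ and $\eta=\partial_u$. Then $\langle\hat x,\xi\rangle=u(x)$ on $\cO$.

\begin{Ex}
Let $n\geq2$, and let $(L,T)$ be any pair on $E=\R^{n-1}$ that satisfies the Kalman condition. Since $(L+u)E+T=E$, the subspace $\{b:(L+u)b\in T\}$ has dimension $\dim T$ for every $u\in\R$. The orthogonal projection $\Pi(u)$ onto it is therefore smooth in $u$. Consider the plane wave
\[
g=2\,du\,dv+\langle\Pi(u)y,y\rangle\,du^2+|dy|^2
\]
on $\R^2\times E$, with $x_0=0$. Its geodesics satisfy $\ddot u=0$ and $\ddot y=\dot u^2\,\Pi(u)y$, and $v$ is found by integration. So it is complete.

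The field $\partial_v$ is parallel, and the fields $\partial_{y_i}$ are parallel modulo $\partial_v$. The curvature operators are the maps with $K=0$ and $b\in\Pi(u)E$. By \eqref{eq:pencil}, $\bar\fg$ is spanned by the pairs $(b,-ub)$ with $u\in\R$ and $(L+u)b\in T$. These pairs lie in $S(L,T)$. Take $b=(L+u)^{-1}\tau$, with $\tau\in T$ and $u$ large. Letting $u\to\infty$ gives $(0,-\tau)\in\bar\fg$. Expanding in powers of $1/u$ shows that these vectors $b$ span $\sum_jL^jT=E$. Hence $\bar\fg=S(L,T)$, and $\fh$ consists of all the maps with $K=0$ and $b\in E$, so $V$ is indecomposable. By Theorem \ref{th:normal},
\[
\fg=\{(0,b,w,s):(b,w)\in S(L,T),\ s\in\R\}.
\]
All these metrics have the same holonomy group, whereas $\dim\cO=2n+1+\dim T$ takes every value from $2n+2$ to $3n$.
\end{Ex}

\begin{Ex}\label{ex:kahler}
Let $(M_0,h,J)$ be a complete simply connected K\"ahler manifold with irreducible holonomy and exact K\"ahler form, for instance the hyperbolic plane. Fix $\mu\neq0$ and a one-form $\alpha$ on $M_0$ with $d\alpha=2\mu\,h(J\cdot,\cdot)$. On $\R^2\times M_0$ consider
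\[
g=2\,du\,(dv+\alpha)+(u^2+\mu^2)h.
\]
For a vector field $Z$ on $M_0$, put $\bar Z=Z-\alpha(Z)\partial_v$. The field $\partial_v$ is parallel, and modulo $\partial_v$ the Koszul formula gives
\[
\nabla_{\partial_u}\partial_u\equiv0,\qquad
\nabla_{\partial_u}\bar Z=\nabla_{\bar Z}\partial_u\equiv\overline{(u-\mu J)^{-1}Z},\qquad
\nabla_{\bar Y}\bar Z\equiv\overline{\nabla^h_YZ}.
\]
In particular, $J$ defines a parallel endomorphism of $\partial_v^\perp/\R\partial_v$.

Write the velocity of a curve as $\dot\gamma\equiv\dot u\,\partial_u+\bar Z$. For a geodesic, $\dot u$ is constant and $\nabla^h_tZ=-2\dot u(u-\mu J)^{-1}Z$. So $|Z|_h$ is bounded on bounded intervals, and $v$ is found by integration. Hence $g$ is complete.

Along any rolling curve, write $A\partial_u\equiv\eta+c$ and $\hat x\equiv u\eta+y$ modulo $\xi$, with $c,y\in E$. Then
\[
\dot c=(u-\mu J)^{-1}A\bar Z,\qquad \dot y=\dot u\,c+A\bar Z.
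\]
It follows that $y=(u-\mu J)c$ on $\cO$. Over $x_0$ this reads $y=-\mu Jc$, so every element of $\fg$ satisfies $w=-\mu Jb$. Thus $W\subset\R\xi$.

On the other hand, $\fk$ contains the holonomy algebra of $h$, so it acts irreducibly on $E$ and $\fh V\not\subset\R\xi$. By Lemma \ref{lem:regular} the manifold is exceptional, and irreducibility gives $V'=V$. This is the graph case of Theorem \ref{th:normal}. The only translations in $\cH$ are the multiples of $\xi$, and yet $\cH$ is transitive on every hyperplane parallel to $\xi^\perp$.
\end{Ex}

Finally, Theorem \ref{th:orbits}, unlike Theorem \ref{th:control}, does not extend to all signatures.

\begin{Ex}
Let $\omega$ be the standard area form of $\R^2$. On $\R^2\times\R^2$, with coordinates $(y,p)$, consider the metric of signature $(2,2)$
\[
g=2\,dy\cdot dp-2(p\cdot y)\,\omega(y,dy)^2.
\]
It is the Riemann extension \cite{PW} of the torsion-free connection
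\[
D_ZU=\partial_ZU+\omega(y,Z)\,\omega(y,U)\,y
\]
on $\R^2$. The subbundle $\cN=\ker dy$ is parallel and equal to $\cN^\perp$, and the connection induced on $TM/\cN$ is the pullback of $D$.

The geodesics satisfy $\ddot y=-\omega(y,\dot y)^2y$, so $\omega(y,\dot y)$ is constant and $y$ is defined on $\R$. The equations for $p$ are linear. Hence $g$ is complete.

The curvature of $D$ is $R^D(Y,Z)U=4\,\omega(Y,Z)\,\omega(y,U)\,y$, and parallel transport along the rays from the origin is the identity. The holonomy algebra of $D$ at the origin therefore contains all the maps $U\mapsto\omega(y,U)y$, which span $\mathfrak{sl}(2,\R)$. So neither $TM/\cN$ nor its dual $\cN$ has a nonzero parallel section, and the simply connected manifold $M$ has no nonzero parallel vector field.

However, $D_Zy=Z$, so $X=y\cdot\partial_y$ satisfies \eqref{eq:X}. Take $x_0=0$ and $N=A_0\cN_{x_0}$. Then $\hat x-AX_x$ is constant modulo $N$ along rolling curves. After any loop based at $x_0$, the contact point lies in the plane $\hat x_0+N$. Thus condition (a) of Theorem \ref{th:orbits} holds, while (b) and (c) fail.
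\end{Ex}

\begin{thebibliography}{99}

\bibitem{ACL} D. Alekseevsky, V. Cort\'es and T. Leistner, \emph{Geometry and holonomy of indecomposable cones}, arXiv:1902.02493.

\bibitem{BG} A. Bobadilla Osses and M. Godoy Molina, \emph{Controllability of the rolling system of a Lorentzian manifold on $\R^{n,1}$}, arXiv:2408.05863.

\bibitem{ChKok} Y. Chitour and P. Kokkonen, \emph{Rolling manifolds on space forms}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 29 (2012), 927--954.

\bibitem{GH} D. Garfinkle and S. G. Harris, \emph{Ricci fall-off in static and stationary, globally hyperbolic, non-singular spacetimes}, Classical Quantum Gravity 14 (1997), 139--151.

\bibitem{Hau} M. L. J. Hautus, \emph{Controllability and observability conditions of linear autonomous systems}, Indag. Math. 31 (1969), 443--448.

\bibitem{Jac} N. Jacobson, \emph{Lie Algebras}, Interscience, New York, 1962.

\bibitem{Ker} Y. Kerbrat, \emph{Transformations conformes des vari\'et\'es pseudo-riemanniennes}, J. Differential Geom. 11 (1976), 547--571.

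\bibitem{KoNo} S. Kobayashi and K. Nomizu, \emph{Foundations of Differential Geometry, Vol. I}, Interscience, New York, 1963.

\bibitem{Lei} T. Leistner, \emph{On the classification of Lorentzian holonomy groups}, J. Differential Geom. 76 (2007), 423--484.

\bibitem{MaSL} I. Markina and F. Silva Leite, \emph{An intrinsic formulation for rolling pseudo-Riemannian manifolds}, arXiv:1210.3140.

\bibitem{PW} E. M. Patterson and A. G. Walker, \emph{Riemann extensions}, Quart. J. Math. Oxford Ser. (2) 3 (1952), 19--28.

\bibitem{Conf} \emph{A Berger criterion for conformal holonomy}, preprint, arXiv:2612.22576.

\end{thebibliography}

\end{document}
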